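# Near-Optimal Regret in the Number and the Length of Seasons for Mobile-Promotion Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mobile-promotion platform buys impressions in real-time auctions to fill campaigns that have targets, deadlines, and shortfall penalties. It must learn its probability of winning as it bids. For $I$ seasons of $T$ periods, Feng, Dawande, Janakiraman, and Qi (2023) bound the regret by $\sqrt{IT}$ times a factor that is exponential in $T$. They assume that all campaigns carry the same penalty and that all optimal bids are interior. We remove the exponential factor and both assumptions.

With a common penalty, we obtain regret $\mathcal O(\sqrt{IT\log 2T}+T^{2/3}\log^{1/3}2T)$ and prove a lower bound of $\Omega(\sqrt{IT}+T^{2/3})$. With campaign-specific penalties, we obtain $\mathcal O(\sqrt{IT\log 2I}+T^{2/3}\log^{1/3}2I)$ against a benchmark that optimizes both bids and allocations. The factor $\sqrt{\log I}$ is then unavoidable, and the bound is tight up to a constant whenever $T\ge2$ and $I\ge T^{1/3}$. Under the original assumptions for static campaign arrivals, the optimal rate is $\Theta(\sqrt{IT})$.

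**Keywords:** *online advertising*, *learning*, *minimax regret*, *dynamic programming*

## 1 Introduction

A mobile-promotion platform sells delivery commitments to advertisers and covers them by buying impressions on an ad exchange. Feng et al. (2023), henceforth FDJQ, introduced the learning problem that such a platform faces. It has three ingredients.

**The Demand Side:** Time consists of $I$ seasons of $T$ periods. A campaign asks for a number of impressions during an interval within one season, and every undelivered impression incurs a penalty.

**The Supply Side:** Impressions arrive at random from several locations. A location's *win curve* gives the probability that a bid succeeds there. An impression that is won must go immediately to an active campaign.

**The Learning Component:** The win curves belong to a known family with unknown parameters. A policy's *regret* is its expected cost in excess of that of a clairvoyant platform that knows the parameters.

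The main result of FDJQ is
$$\text{Regret}\le K_2\,K_1^{2T}\sqrt{IT},\qquad K_1>1.$$
This is their Theorem 1 for campaigns announced at the start of a season (*static* arrivals), and their Theorem 4 for randomly arriving campaigns (*dynamic* arrivals). The dependence on $T$ matters, because a period holds at most one impression. Their numerical study has $T=2\times10^6$.

**Overview of the Analysis:** Our policies begin with one exploration phase, which confines the parameter to a small ball. In each later season, they draw a candidate from this ball and follow the policy that would be optimal if the candidate were true. One unit of demand has bounded marginal value however long the season is. Hence an error in a win probability costs only a constant multiple of that error.

### 1.1 Our Contributions

The table omits constants that are independent of $I$, $T$, and the campaigns. The last two rows allow both static and dynamic arrivals, and do not require interior bids.

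| Setting | Upper bound | Lower bound (Theorem 4) |
|---|---|---|
| Assumptions of FDJQ's Theorem 1 | $\sqrt{IT}$ (Theorem 3) | $\sqrt{IT}$ |
| Common penalty | $\sqrt{IT\lambda}+T^{2/3}\lambda^{1/3}$, $\lambda=\log(2\min\{I,T\})$ (Theorem 2) | $\sqrt{IT}+T^{2/3}$ |
| Campaign-specific penalties | $\sqrt{IT\lambda}+T^{2/3}\lambda^{1/3}$, $\lambda=\log 2I$ (Theorem 1) | $\sqrt{IT\log 2I}+T^{2/3}$, for $T\ge2$ |

Theorem 2 keeps FDJQ's $\sqrt I$ rate and is optimal in $T$ up to a factor $\sqrt{\log 2T}$. FDJQ avoid the exponential factor at this rate only in a special case: one location, a particular exponential win curve, and campaigns that end in order of arrival. Their bound there is $\sqrt{IT}\log^2T$ (their Theorem A.1). Dropping interior bids is important, because that assumption excludes long campaigns (Section 4.3).

For campaign-specific penalties, FDJQ prove an $\mathcal O(\sqrt I)$ bound when the learner and the benchmark use the same prescribed allocation rule (their Theorem A.5). Theorem 1 competes with the optimal allocation. Theorem 4 shows that no $\mathcal O(\sqrt I)$ bound is possible against this benchmark.

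### 1.2 Other Related Work

We know of no later improvement of FDJQ's theorem. Broder and Rusmevichientong (2012) prove square-root bounds for parametric pricing, and our lower bounds use their device of an uninformative action. Finite inventories over repeated seasons are studied by den Boer and Zwart (2015). Ao et al. (2026) obtain $\mathcal O(\sqrt T)$ regret for resource-constrained pricing in one season. Our $T^{2/3}$ lower bound shows that this rate is unattainable here once campaigns arrive at random.

General bounds for model-based reinforcement learning also bear on the problem, notably those of Agarwal and Zhang (2022) and Wang et al. (2024). They normalize an episode's total reward to one. After rescaling, they contain terms at least linear in $T$. For a parametric class they also carry logarithmic factors in $I$.

Several of our tools come from that literature.

- Our first policy adapts the optimistic posterior sampling of Zhang (2022) and Agarwal and Zhang (2022). Optimism about the current episode appears in Dann et al. (2021).
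- Its analysis uses the decoupling inequality of Russo and Van Roy (2016) and the determinant argument of Abbasi-Yadkori et al. (2011). Likelihood confidence sets, and the separate treatment of highly informative episodes, are as in Wang et al. (2024).
- Our second policy uses exponential weights for linear bandits (Bubeck et al. 2012), with a bonus that offsets misspecification (Liu et al. 2023). Learning only a coarse version of the parameter is related to Dong and Van Roy (2018).
- The multiscale idea behind the $\sqrt{I\log I}$ lower bound is due to Li et al. (2019), who developed it for linear bandits.

## 2 The Model

Let $N=IT$. In each period, independently, an impression arrives from location $l\in\{1,\dots,L\}$ with probability $q_l>0$, and none arrives with the remaining probability. A bid $b\in B=[b^{\min},b^{\max}]$, where $b^{\min}>0$, wins with probability $p_l(\gamma^0_l,b)$. The platform pays its bid if it wins. The unknown vector $\gamma^0=(\gamma^0_1,\dots,\gamma^0_L)$ lies in a known compact convex set $\Gamma^0=\prod_l\Gamma^0_l\subset\mathbb R^D$. We write $p_l(\gamma,b)$ for $p_l(\gamma_l,b)$.

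We represent a campaign by one *unit* for each requested impression. Unit $j$ has a deadline within its season and a penalty $e_j\in(b^{\min},e^{\max}]$. There is a *common penalty* if all $e_j$ equal one number $e$.

Let $A_{i,t}$ be the multiset of units that become active at the start of period $t$ of season $i$. These multisets have discrete distributions, and are independent of each other and of the supply. Their distributions in season $i$ form that season's *plan*. Plans are arbitrary and fixed in advance, and each is revealed when its season begins. This covers FDJQ's dynamic model, and deterministic plans give their static model. An *instance* consists of $\gamma^0$ and the plans.

When an impression arrives, the platform either passes or chooses a bid $b$ and an outstanding unit $j$. A win fills that unit. Up to a term that no policy affects, payments plus penalties equal the sum of $b-e_j$ over all wins, and we call this sum the cost. Policies are non-anticipating, may randomize, and know $I$ and $T$.

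Throughout, $K$ denotes a positive constant that may change from line to line. It and the constants in $\mathcal O(\cdot)$ depend only on the win-curve family, $\Gamma^0$, $B$, $e^{\max}$, and $(q_l)$.

### 2.1 Win Curves

We retain the first two assumptions of FDJQ.

**Assumption 1** *Each $p_l$ is twice continuously differentiable on $\Gamma_l\times B$, for an open set $\Gamma_l\supset\Gamma_l^0$. On $\Gamma^0_l\times B$, it takes values in $(0,1)$, satisfies $\partial_bp_l>0$, and is log-concave in $b$.*

**Assumption 2** *Each location has exploration bids $\bar b_{l,1},\dots,\bar b_{l,k_l}$ whose win probabilities determine $\gamma_l\in\Gamma_l^0$. The Fisher information matrix of these bids is positive definite on $\Gamma_l^0$.*

### 2.2 Optimal Policy for the Clairvoyant Problem

Fix a season and a parameter $\gamma$. Let $c$ be the multiset of outstanding units after the arrivals of period $t$, and let $V_t(c;\gamma)$ be the optimal cost-to-go. Let $c^+$ be $c$ without the units whose deadline is $t$. Set $U_T=0$ and define
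$$U_t(c;\gamma)=\mathbb E\,V_{t+1}(c^++A_{i,t+1};\gamma)\quad(t<T),$$
$$\alpha_t(c,j;\gamma)=e_j+U_t(c;\gamma)-U_t(c-j;\gamma),\qquad \alpha_t(c;\gamma)=\max_{j\in c}\alpha_t(c,j;\gamma).$$
Thus $\alpha_t(c,j;\gamma)$ is the *marginal value* of filling unit $j$ now. With $h_l(\alpha;\gamma)=\max\{0,\max_{b\in B}p_l(\gamma,b)(\alpha-b)\}$, the dynamic program is
$$V_t(c;\gamma)=U_t(c;\gamma)-\mathbb 1\{c\ne\emptyset\}\sum_lq_l\,h_l(\alpha_t(c;\gamma);\gamma).\tag{1}$$

All lemmas are proved in Appendix A.

**Lemma 1** *We have $b^{\min}\le\alpha_t(c,j;\gamma)\le e_j$. Under a common penalty, a unit with the earliest deadline maximizes $\alpha_t(c,j;\gamma)$ for every $\gamma$.*

In particular, bidding is optimal whenever $c\neq\emptyset$. Let $\pi_\gamma$ be a deterministic optimal policy that always bids in this case. Under a common penalty, we let it fill a unit with the earliest deadline.

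### 2.3 The Regret Under Any Bidding and Allocation Policy

For an impression from location $l$, define the *gap* of the decision $(b,j)$ as
$$h_l(\alpha_t(c;\gamma^0);\gamma^0)-p_l(\gamma^0,b)\big(\alpha_t(c,j;\gamma^0)-b\big).$$
The gap of passing is the first term alone. The gap is zero if there is no impression or no outstanding unit.

For a bid $b_t$ placed at location $l_t$, let $d_t\in\{0,1\}$ be the outcome, and put
$$p_t(g)=p_{l_t}(g,b_t),\qquad \Delta_t(g)=p_t(g)-p_t(\gamma^0).$$
Sums of these quantities run over periods in which a bid is placed. When $\pi_g$ is used and the state is $c_t$, put $a_t=\alpha_t(c_t;g)-b_t$. Lemma 1 gives $|a_t|\le K$. Let $\mathbb P^g_\gamma$ and $\mathbb E^g_\gamma$ refer to running $\pi_g$ when the parameter is $\gamma$.

**Lemma 2** *Start from any state $c$ in any period $t$, and consider the rest of the season.*

*(i) Gaps lie in $[0,K]$. The regret of any policy is the expected sum of its gaps.*

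*(ii) The expected cost of $\pi_g$ is $V_t(c;g)+\mathbb E^g_{\gamma^0}\sum_s a_s\Delta_s(g)$.*

*(iii) Both $|V_t(c;g)-V_t(c;\gamma^0)|$ and the regret of $\pi_g$ are at most $KT\|g-\gamma^0\|$.*

**Lemma 3** *Under a common penalty, the gap of $\pi_g$ in state $c$ is at most*
$$K\big(|\alpha_t(c;g)-\alpha_t(c;\gamma^0)|+\|g-\gamma^0\|\big)^2.$$
*Its regret over the rest of a season is at most $KT^3\|g-\gamma^0\|^2$.*

## 3 Analysis of Campaign-Specific Penalties

### 3.1 Bidding and Allocation Policy

Both of our main policies take an input $\lambda\ge\log2$ and set
$$n=\big\lceil\sqrt{N\lambda}+T^{2/3}\lambda^{1/3}\big\rceil,\qquad r=\sqrt{C_0\lambda/n},$$
where the constant $C_0$ comes from Lemma 4. These choices give
$$Nr^2+Tr\le Kn,\qquad Nr^4\le K\lambda.\tag{2}$$

**Exploration Phase.** Whenever an impression arrives and some unit is outstanding, place the location's next exploration bid, in cyclic order, for a unit with the earliest deadline. Stop when every exploration bid has been used at least $n$ times. Compute the win frequency of each exploration bid over its first $n$ uses. Let $\hat\gamma\in\Gamma^0$ be a least-squares fit of the win probabilities to these frequencies.

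Put $\theta=\gamma^0-\hat\gamma$, with $\theta=0$ if the phase never ends.

**Lemma 4** *For any $n\ge1$, the expected sum of gaps during exploration is at most $Kn$, and $\mathbb E\|\theta\|^2\le K/n$. If $C_0$ is large enough, then*
$$\mathbb E\big[\|\theta\|^k\,\mathbb 1\{\|\theta\|>r\}\big]\le Kn^{-k/2}\exp(-2\lambda),\qquad k=1,2.$$

The remainder of the season in which exploration ends is an *episode*, and so is every later season. From now on, $i$ indexes episodes. Let $\mathcal F_i$ be the history up to and including the campaign arrivals in the first period of episode $i$. Let $v_i(g)$ be the optimal cost-to-go at that point under parameter $g$, which the platform can compute. Let $J_i(g)$ be the true conditional expected cost of $\pi_g$ in the episode. Finally, let $\Lambda_i(g)$ be the likelihood under $g$ of the bid outcomes in episodes $1,\dots,i$, with $\Lambda_0=1$.

**Policy OptBid**

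**Input:** $\lambda=\log2I$, and a fixed $N^{-2}$-net $\mathcal G_0\subset\Gamma^0$ with at most $(2N)^K$ points.

**Initialization:** Run the exploration phase. Set
$$\mathcal C_1=\mathcal G=\{\hat\gamma\}\cup\{g\in\mathcal G_0:\|g-\hat\gamma\|\le r\},\qquad\beta=\log(2N|\mathcal G|),\qquad\eta=\sqrt{\beta/N}.$$

**Episode $i$:**

- Draw $g_i\in\mathcal C_i$ with probability $\nu_i(g)\propto\Lambda_{i-1}(g)^{1/2}\exp\big(-\eta\sum_{j\le i}v_j(g)\big)$.
- Bid and allocate according to $\pi_{g_i}$.
- Set $\mathcal C_{i+1}=\{g\in\mathcal C_i:\Lambda_i(g)\ge\exp(-\beta)\max_{g'\in\mathcal C_i}\Lambda_i(g')\}$.

Call episode $i$ *regular* if, for every $j\le i$,
$$\gamma^0\in\mathcal C_j\quad\text{and}\quad\sum_{t\text{ in episodes }1,\dots,j-1}\Delta_t(g)^2\le3\beta\ \text{ for all }g\in\mathcal C_j.$$
Regularity is determined by $\mathcal F_i$, and the regular episodes form an initial segment.

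**Lemma 5** *Conditional on an exploration phase for which $\gamma^0\in\mathcal G$, all episodes are regular with probability at least $1-1/N$.*

### 3.2 Upper Bound on the Regret Under OptBid

**Theorem 1** *Under Assumptions 1 and 2, for every instance,*
$$\mathrm{Regret}(\mathrm{OptBid})\le K\big(\sqrt{IT\log2I}+T^{2/3}\log^{1/3}2I\big).$$

**Proof of Theorem 1:** We show that the regret is at most $Kn$.

*Step 1: Reductions.* Replace $\gamma^0$ by its nearest point in $\mathcal G_0$. The two runs of the policy can be coupled so that they differ with probability at most $KN\cdot N^{-2}$. Costs are bounded by $KN$, so the policy's expected cost changes by at most $K$. The same holds for the clairvoyant cost, by Lemma 2(iii). We may therefore assume that $\gamma^0\in\mathcal G_0$.

Exploration contributes at most $Kn$. If $\|\theta\|>r$, every candidate is within $2\|\theta\|$ of $\gamma^0$. By Lemmas 2(iii) and 4, this event contributes at most $KNn^{-1/2}(2I)^{-2}\le KTn^{-1/2}\le Kn$.

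Now condition on a completed exploration phase with $\|\theta\|\le r$. Then $\gamma^0\in\mathcal G$, and all candidates are within $2r$ of it. By Lemma 5, irregular episodes contribute at most $K$.

*Step 2: Splitting a regular episode.* Let $x_t=\nabla p_t(\gamma^0)\in\mathbb R^D$, and let $M_i=\mathrm{Id}+\sum x_tx_t^\top$, where the sum is over earlier episodes. By Taylor's theorem,
$$\Delta_t(g)=x_t^\top(g-\gamma^0)+\mathcal O(r^2),\qquad g\in\mathcal G.\tag{3}$$
For regular $i$ and $g\in\mathcal C_i$, it follows from (2) and (3) that
$$(g-\gamma^0)^\top M_i(g-\gamma^0)\le K+6\beta+KNr^4\le K\beta.$$
Within episode $i$, put $z_t=\sum_{s\le t}x_s^\top M_i^{-1}x_s$. Since $Tr^4\le K\lambda/I\le K$, the Cauchy–Schwarz inequality gives, on every path of the episode,
$$\sum_{s\le t}\Delta_s(g)^2\le K(\beta z_t+1),\qquad g\in\mathcal C_i.\tag{4}$$

Let $\chi_t=\mathbb 1\{z_t\le1/\beta\}$, which is determined before $d_t$ is observed. Define
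$$u_i(g)=v_i(g)-v_i(\gamma^0),\qquad\mathcal E_i(g,g')=\mathbb E^g_{\gamma^0}\sum_t\chi_ta_t\Delta_t(g').$$
By Lemma 2(ii), the regret of $\pi_g$ in the episode is
$$J_i(g)-v_i(\gamma^0)=u_i(g)+\mathcal E_i(g,g)+\mathbb E^g_{\gamma^0}\sum_t(1-\chi_t)a_t\Delta_t(g).\tag{5}$$
The next three steps treat these three terms.

*Step 3: Optimism.* Define the squared Hellinger distances
$$\mathcal H_i(g,g')=1-\int\sqrt{d\mathbb P^g_{\gamma^0}\,d\mathbb P^g_{g'}},\qquad\bar{\mathcal H}_i=\sum_{g,g'}\nu_i(g)\nu_i(g')\mathcal H_i(g,g').$$
Let $\rho_i(g)=\Lambda_i(g)/\Lambda_i(\gamma^0)$ and $f_i(g)=\rho_i(g)^{1/2}\exp(-\eta\sum_{j\le i}u_j(g))$. Put $Z_0=|\mathcal G|$ and
$$Z_i=\sum_{g\in\mathcal C_i}f_i(g),\qquad Z_i'=\sum_{g\in\mathcal C_i}f_{i-1}(g)\exp(-\eta u_i(g)).$$
By the definition of $\nu_i$,
$$Z_i=Z_i'\sum_g\nu_i(g)\sqrt{\rho_i(g)/\rho_{i-1}(g)}.$$
The sum on the right has conditional mean $1-\bar{\mathcal H}_i$ given $\mathcal F_i$. Since the sets $\mathcal C_i$ shrink, Jensen's inequality gives
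$$Z_{i-1}\ge Z_i'\sum_g\nu_i(g)\exp(\eta u_i(g))\ge Z_i'\exp\Big(\eta\sum_g\nu_i(g)u_i(g)\Big).$$
Using $\log y\le y-1$, we obtain
$$\mathbb E[\log Z_i-\log Z_{i-1}\mid\mathcal F_i]\le-\bar{\mathcal H}_i-\eta\sum_g\nu_i(g)u_i(g).$$
In the last regular episode, $Z_i\ge f_i(\gamma^0)=1$. Summing over the regular episodes therefore yields
$$\mathbb E\sum_{i\text{ regular}}\Big(\sum_g\nu_i(g)u_i(g)+\frac{\bar{\mathcal H}_i}{\eta}\Big)\le\frac\beta\eta.\tag{6}$$

*Step 4: Decoupling.* Fix a regular episode and $g,g'\in\mathcal C_i$. Let $X=\sum_t\chi_ta_t(p_t(g')-d_t)$.

Under $\mathbb P^g_{g'}$, the variable $X$ is a sum of at most $T$ bounded martingale differences. It has mean zero and second moment at most $KT$. Under $\mathbb P^g_{\gamma^0}$, it is such a sum plus $\sum_t\chi_ta_t\Delta_t(g')$, whose square is at most $KT$ by (4). Under this law it has mean $\mathcal E_i(g,g')$ and second moment at most $KT$.

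Write $dP-dP'=(\sqrt{dP}-\sqrt{dP'})(\sqrt{dP}+\sqrt{dP'})$ for these two laws and apply Cauchy–Schwarz:
$$\mathcal E_i(g,g')^2\le4\mathcal H_i(g,g')\big(\mathbb E^g_{\gamma^0}X^2+\mathbb E^g_{g'}X^2\big)\le KT\,\mathcal H_i(g,g').$$

By (3), $\mathcal E_i(g,g')=\mu(g)^\top(g'-\gamma^0)+\mathcal O(Tr^2)$, where $\mu(g)=\mathbb E^g_{\gamma^0}\sum_t\chi_ta_tx_t$. The matrix with entries $\sqrt{\nu_i(g)\nu_i(g')}\,\mu(g)^\top(g'-\gamma^0)$ has rank at most $D$. Its trace is thus at most $\sqrt D$ times its Frobenius norm. Consequently,
$$\sum_g\nu_i(g)\mathcal E_i(g,g)\le K\sqrt{T\bar{\mathcal H}_i}+KTr^2\le\frac{\bar{\mathcal H}_i}\eta+K\eta T+KTr^2.\tag{7}$$

*Step 5: Informative episodes.* Let $\zeta_i$ be the final value of $z_t$ in episode $i$. The sum $\sum_t(1-\chi_t)|a_t\Delta_t(g_i)|$ vanishes unless $\zeta_i>1/\beta$. In that case, for regular $i$, the bound $|\Delta_t(g_i)|\le Kr$ and (4) show that it is at most
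$$K\min\{Tr,\sqrt{T\beta\zeta_i}\}.$$
We have $\det M_{i+1}\ge(1+\zeta_i)\det M_i$, so $\sum_i\log(1+\zeta_i)\le K\log2N$. Also $\log2N\le\beta\le K\log2N$. Hence at most $K$ episodes have $\zeta_i>(2N)^{1/12}$, and at most $K\beta^2$ have $\zeta_i>1/\beta$. The total over regular episodes is at most
$$KTr+K\beta^{5/2}N^{1/24}\sqrt T\le KTr+KN^{1/12}\sqrt T\le Kn.\tag{8}$$
The last step uses $N^{1/12}\sqrt T\le I^{1/4}T^{7/12}=(\sqrt N\,T^{2/3})^{1/2}$.

*Step 6: Conclusion.* By (2) and (5)–(8), the regular episodes contribute at most
$$\beta/\eta+K\eta N+KNr^2+Kn\le K(\sqrt{N\log2N}+n).$$
If $I\ge T^{1/4}$, then $\log2N\le5\log2I$. Otherwise $N\le T^{5/4}$, and $\sqrt{N\log2N}\le KT^{2/3}$. In both cases the bound is at most $Kn$. ■

## 4 Analysis of a Common Penalty

The factor $\sqrt{\log I}$ in Theorem 1 reflects the size of the candidate set. Under a common penalty, Lemma 3 shows that a grid whose size depends only on $T$ already contains a good policy. However, the true parameter need not be on this grid, and the likelihood argument above requires that it be. We therefore estimate the costs of the grid policies directly.

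### 4.1 Policy GridBid

Let $\lambda=\log2T$, and suppose that $I\ge(2T)^\kappa$ for a sufficiently large constant $\kappa$. By (2), $r^4\le K/I$, so we can ensure that $T^2r\le1$.

Run the exploration phase. Let $\mathcal G$ be a maximal $(r/T)$-separated subset of $\{g\in\Gamma^0:\|g-\hat\gamma\|\le r\}$. A volume comparison gives $|\mathcal G|\le(3T)^D$.

For a path of episode $i$ under $\pi_g$, put $\hat x_t=\nabla p_t(\hat\gamma)$ and
$$\Xi=\sum_ta_t\hat x_t,\qquad\Psi=\sum_t\frac{d_t-p_t(\hat\gamma)}{p_t(\hat\gamma)(1-p_t(\hat\gamma))}\,\hat x_t.$$
Define a polynomial of degree at most two in $y\in\mathbb R^D$ by
$$Q_{i,g}(y)=v_i(g)-v_i(\hat\gamma)+(g-\hat\gamma-y)^\top\,\mathbb E^g_{\hat\gamma}\big[\Xi\,(1+\Psi^\top y)\big].$$
Its coefficient vector $\phi_i(g)$ has dimension $D'=(D+1)(D+2)/2$ and is known at the start of the episode. We have $Q_{i,g}(\theta)=\phi_i(g)^\top\vartheta$, where $\vartheta$ lists the monomials of degree at most two in $\theta$. Let $\ell_i(g)=J_i(g)-v_i(\hat\gamma)$.

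**Lemma 6** *There is a constant $C_1$ such that, if $\|\theta\|\le r$ and $T^2r\le1$, then for all $i$ and all $g\in\mathcal G$,*
$$|\ell_i(g)-\phi_i(g)^\top\vartheta|\le\delta:=C_1Tr^2.$$

**Policy GridBid**

**Initialization:** Explore, form $\mathcal G$, and set $\eta=\sqrt{\lambda/N}$.

**Episode $i$:**

- Set $\nu_i(g)\propto\exp(-\eta\sum_{j<i}s_j(g))$ and $\tilde\nu_i(g)=\big(1-\frac1{2T^2}\big)\nu_i(g)+\frac1{2T^2|\mathcal G|}$.
- Draw $g_i$ from $\tilde\nu_i$, follow $\pi_{g_i}$, and record
$$Y_i=v_i(g_i)-v_i(\hat\gamma)+\sum_ta_t\big(p_t(g_i)-d_t\big).$$
- Let $\Sigma_i=\sum_g\tilde\nu_i(g)\phi_i(g)\phi_i(g)^\top$, with pseudoinverse $\Sigma_i^+$. For every $g\in\mathcal G$, set
$$\omega_i(g)=\sqrt{\phi_i(g)^\top\Sigma_i^+\phi_i(g)},\qquad s_i(g)=\phi_i(g)^\top\Sigma_i^+\phi_i(g_i)\,Y_i-\delta\,\omega_i(g).$$

We use $Y_i$ in place of the realized cost because random campaign arrivals can give the latter a variance of order $T^2$.

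### 4.2 Upper Bound on the Regret

**Theorem 2** *Suppose that Assumptions 1 and 2 hold and that there is a common penalty. Use GridBid if $I\ge(2T)^\kappa$, and OptBid otherwise. Then, with $\lambda^*=\log(2\min\{I,T\})$,*
$$\mathrm{Regret}\le K\big(\sqrt{IT\lambda^*}+T^{2/3}(\lambda^*)^{1/3}\big).$$

**Proof of Theorem 2:** If $I<(2T)^\kappa$, then $\log2I\le K\lambda^*$ and Theorem 1 applies. Otherwise $\lambda^*=\lambda$, and we show that GridBid has regret at most $Kn$.

Exploration contributes at most $Kn$. By Lemmas 3 and 4, the event $\|\theta\|>r$ contributes at most $KIT^3n^{-1}(2T)^{-2}\le KN/n\le Kn$. Now condition on a completed exploration phase with $\|\theta\|\le r$.

Some $g^*\in\mathcal G$ is within $r/T$ of $\gamma^0$. By Lemma 3, its regret per episode is at most $KTr^2$. Every candidate has regret at most $KT^3r^2$ per episode. Drawing from $\tilde\nu_i$ instead of $\nu_i$ therefore adds at most $KTr^2$ per episode. By (2), it remains to prove that
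$$\mathbb E\sum_i\Big(\sum_g\nu_i(g)\ell_i(g)-\ell_i(g^*)\Big)\le Kn.\tag{9}$$

Lemma 2(ii) gives $\mathbb E[Y_i\mid\mathcal F_i,g_i]=\ell_i(g_i)$. Moreover, $Y_i$ is a sum of at most $T$ bounded martingale differences plus a term of size at most $KTr\le K$. Hence
$$|Y_i|\le KT,\qquad\mathbb E[Y_i^2\mid\mathcal F_i,g_i]\le KT.$$
The definitions of $\tilde\nu_i$ and $\Sigma_i$ give
$$\nu_i\le2\tilde\nu_i,\qquad\sum_g\tilde\nu_i(g)\omega_i(g)^2\le D',\qquad\omega_i(g)^2\le\frac1{\tilde\nu_i(g)}\le2T^2|\mathcal G|.\tag{10}$$

It follows that $\eta|s_i(g)|\le KT^{D+3}/\sqrt I$, which is at most one if $\kappa$ is large enough. Apply $\exp(-y)\le1-y+y^2$, valid for $|y|\le1$, to the successive ratios of the normalizing constants of $\nu_i$. This gives the standard exponential-weights inequality
$$\sum_i\Big(\sum_g\nu_i(g)s_i(g)-s_i(g^*)\Big)\le\frac{\log|\mathcal G|}\eta+\eta\sum_i\sum_g\nu_i(g)s_i(g)^2.\tag{11}$$
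Since $\sum_g\nu_i(g)\big(\phi_i(g)^\top\Sigma_i^+\phi_i(g_i)\big)^2\le2\omega_i(g_i)^2$, (10) yields $\mathbb E\sum_g\nu_i(g)s_i(g)^2\le KT$.

Each $\phi_i(g)$ lies in the range of $\Sigma_i$. Lemma 6 and Cauchy–Schwarz therefore give
$$\Big|\phi_i(g)^\top\Sigma_i^+\sum_{g'}\tilde\nu_i(g')\phi_i(g')\ell_i(g')-\phi_i(g)^\top\vartheta\Big|\le\delta\,\omega_i(g).$$
Consequently,
$$\ell_i(g)-\delta-2\delta\,\omega_i(g)\le\mathbb E[s_i(g)\mid\mathcal F_i]\le\ell_i(g)+\delta.$$
By (10), $\sum_g\nu_i(g)\omega_i(g)\le\sqrt{2D'}$. Taking expectations in (11) now bounds the left side of (9) by
$$\frac{D\log3T}\eta+K\eta N+KI\delta\le K(\sqrt{N\lambda}+Nr^2)\le Kn.\qquad■$$

**Remark 1 (Unknown Number of Seasons):** Restart the policy on blocks of $I_0,2I_0,4I_0,\dots$ seasons, where $I_0=\lceil T^{1/3}\rceil$. Gaps are nonnegative, so an unfinished block costs no more than a finished one. Summing Theorem 2 over the blocks gives regret at most $K(\sqrt{IT}+T^{2/3})\sqrt{\log2T}$ for every $I$. ■

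### 4.3 Short Campaigns and Interior Bids

In FDJQ's static model, a state lists the unmet target of every campaign of the season, each between zero and the full target. Their Assumption 3 requires all optimal bids to lie in $(b^{\min},b^{\max})$ at every state with an active campaign. We use it as stated, so it includes states in which all other campaigns have nothing left to deliver.

**Theorem 3** *Suppose that Assumptions 1 and 2 hold and that there is a common penalty.*

*(i) Suppose that every campaign lasts at most $w$ periods. Exploring with $n=\lceil\sqrt{IT}\rceil$ and then following $\pi_{\hat\gamma}$ gives regret at most $K_w\sqrt{IT}$, where $K_w$ may also depend on $w$.*

*(ii) In the static model, FDJQ's Assumption 3 implies that $w\le K$. The regret is then at most $K\sqrt{IT}$.*

**Proof of Theorem 3:** (i) Fix $g$. Let $\bar V_t$ and $\bar U_t$ be the values of $V_t$ and $U_t$ at $g$ minus their values at $\gamma^0$. Let $c^-$ be $c$ less a unit with the earliest deadline, and let $\bar p<1$ bound all win probabilities.

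The function $\sum_lq_lh_l(\alpha;\gamma)$ is nondecreasing and $\bar p$-Lipschitz in $\alpha$. It is $K$-Lipschitz in $\gamma$ for $\alpha\in[b^{\min},e^{\max}]$. Thus (1) gives
$$\bar V_t(c)=(1-y_t(c))\bar U_t(c)+y_t(c)\bar U_t(c^-)+\epsilon_t(c),$$
where $y_t(c)\in[0,\bar p]$ and $|\epsilon_t(c)|\le K\|g-\gamma^0\|$. Both are zero when $c=\emptyset$.

Hence $\bar U_t(c)$ is the expected sum of the later terms $\epsilon_s$ along a chain that fills an earliest unit with probability $y_s$. Couple the chains started at $c$ and $c^-$, using the same campaign arrivals and the same uniform random variables. In each block of $w$ periods, with conditional probability at least $(1-\bar p)^w$, neither chain fills a unit. All older units then expire, and the chains agree from that point on. Therefore
$$|\alpha_t(c;g)-\alpha_t(c;\gamma^0)|=|\bar U_t(c)-\bar U_t(c^-)|\le Kw(1-\bar p)^{-w}\|g-\gamma^0\|.\tag{12}$$
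By Lemmas 3 and 4, the regret is at most $Kn+K_wN\,\mathbb E\|\theta\|^2\le K_w\sqrt N$.

(ii) Consider the state with one unmet unit of a given campaign and nothing else. By (1), this unit's marginal value equals $e$ at its deadline. Within the campaign's interval it satisfies
$$\alpha_{t-1}=\alpha_t-\sum_lq_lh_l(\alpha_t;\gamma^0).$$
At an interior optimal bid, the first-order condition gives $h_l=p_l^2/\partial_bp_l\ge1/K$. Marginal values are positive, so the campaign lasts at most $K$ periods. ■

**Remark 2:** By (12) and the bound on bids in the proof of Lemma 3, FDJQ's Lemma 1 holds with a constant in place of $K_1^T$. Their proof of their Theorem 1 then gives regret $K\sqrt{IT}$ for their own policy, BidAlloc. The same argument also shows how restrictive interior bids are. In FDJQ's test bed, the recursion in part (ii) permits them for fewer than 2,400 periods, while campaigns last at least $10^6$ periods. ■

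## 5 Lower Bounds on the Regret Under Any Policy

A single one-parameter family gives all of our lower bounds.

**Theorem 4** *Let $L=1$, $q_1=1$, $B=[1/2,3/2]$, $e^{\max}=4$, $\Gamma^0=[-1/100,1/100]$, and*
$$p(\gamma,b)=b/2+\gamma\,\psi(b),\qquad\psi(b)=(b-1)(b-3/4).$$
*Assumptions 1 and 2 hold. For every $I$, every $T$, and every policy, there exist:*

*(i) a static instance with a common penalty, one-period campaigns, and interior optimal bids, on which the regret is at least $\sqrt{IT}/K$;*

*(ii) a dynamic instance with a common penalty, on which the regret is at least $T^{2/3}/K$;*

*(iii) if $T\ge2$, a static instance with campaign-specific penalties and interior optimal bids, on which the regret is at least $\sqrt{IT\log2I}/K$.*

The bids $1$ and $3/4$ reveal nothing about $\gamma$. In part (ii), the platform must decide how much demand to leave for the second half of a season, when a large campaign may arrive. The right amount depends on the win probability at $b^{\max}$, but good bids in the first half are uninformative. Learning this probability to accuracy $\epsilon$ costs about $\epsilon^{-2}$, and not learning it costs about $\epsilon T$.

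In part (iii), the horizon is divided into about $\log I$ stages. The correct allocation in each stage depends on one further digit of $\gamma$. This construction uses the fact that plans are revealed one season at a time. The proof of Theorem 4 is in Appendix B.

## 6 Concluding Remarks

The regret of a mobile-promotion platform need not grow exponentially with the length of a season. Up to logarithmic factors, its worst-case order is $\sqrt{IT}+T^{2/3}$. For fixed $T\ge2$, the order is exactly $\sqrt I$ with a common penalty and $\sqrt{I\log I}$ with campaign-specific penalties.

Some gaps remain. With a common penalty and long campaigns, our bounds differ by a factor of up to $\sqrt{\log(2\min\{I,T\})}$. With campaign-specific penalties and $I<T^{1/3}$, they differ by up to $\log^{1/3}2I$. We do not know whether the $T^{2/3}$ term is necessary for static arrivals. Finally, our results concern regret rather than computation: OptBid and GridBid solve the clairvoyant dynamic program for many candidates in each season.

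## Appendix A: Proofs of Lemmas 1 Through 6

Lemma 1 extends FDJQ's Lemma A.2 and restates their first-end-first-serve property. Lemma 2 consists of standard dynamic-programming identities.

**Proof of Lemma 1:** A policy can ignore unit $j$, so $U_t(c;\gamma)\le U_t(c-j;\gamma)$. Conversely, starting from $c-j$, imitate an optimal policy for $c$. Whenever it would bid for $j$, pass and simulate the outcome. This forgoes at most one win, whose cost is at least $b^{\min}-e_j$. Hence $U_t(c-j;\gamma)\le U_t(c;\gamma)+e_j-b^{\min}$.

Now assume a common penalty, and let $j$ have the earliest deadline. For any other unit $j'$, the state $c-j$ is obtained from $c-j'$ by weakly extending one deadline. This cannot increase the optimal cost. ■

**Proof of Lemma 2:** By (1), the current cost plus the next value of $V(\cdot;\gamma^0)$ has conditional mean $V_t(c;\gamma^0)$ plus the expected gap. Telescoping and Lemma 1 give (i).

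Under $\pi_g$, let $b_l$ be the bid for location $l$. The current cost plus the next value of $V(\cdot;g)$ has conditional mean
$$U_t(c;g)-\sum_lq_lp_l(\gamma^0,b_l)\big(\alpha_t(c;g)-b_l\big).$$
By (1), this equals
$$V_t(c;g)+\sum_lq_l\big(p_l(g,b_l)-p_l(\gamma^0,b_l)\big)\big(\alpha_t(c;g)-b_l\big).$$
Telescoping gives (ii).

By (ii), the cost of $\pi_g$ lies between $V_t(c;\gamma^0)$ and $V_t(c;g)+KT\|g-\gamma^0\|$. The same holds with $g$ and $\gamma^0$ interchanged, and (iii) follows. ■

**Proof of Lemma 3:** By Lemma 1, $\pi_g$ and $\pi_{\gamma^0}$ choose the same unit. Fix the location. Let $(\alpha,b)$ and $(\alpha',b')$ be the marginal value and the bid under $\gamma^0$ and $g$, respectively.

Put $\xi_\gamma(y)=y+p_l(\gamma,y)/\partial_bp_l(\gamma,y)$. By log-concavity, $\xi_\gamma(y)-y$ is nondecreasing. By smoothness and compactness, $\sup_B|\xi_g-\xi_{\gamma^0}|\le K\|g-\gamma^0\|$. Let $\epsilon=|\alpha-\alpha'|+\sup_B|\xi_g-\xi_{\gamma^0}|$.

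The derivative of $p_l(\gamma^0,y)(\alpha-y)$ in $y$ is $\partial_bp_l(\gamma^0,y)(\alpha-\xi_{\gamma^0}(y))$. Suppose that $b'<b$. Then $b>b^{\min}$ and $b'<b^{\max}$, so optimality gives $\alpha\ge\xi_{\gamma^0}(b)$ and $\alpha'\le\xi_g(b')$. Consequently,
$$0\le\alpha-\xi_{\gamma^0}(y)\le\epsilon\ \text{ on }[b',b],\qquad b-b'\le\xi_{\gamma^0}(b)-\xi_{\gamma^0}(b')\le\epsilon.$$
Integrating the derivative over $[b',b]$ bounds the gap by $K\epsilon^2$. The case $b'>b$ is symmetric.

Finally, Lemma 2(iii) gives $|\alpha-\alpha'|\le KT\|g-\gamma^0\|$. Summing at most $T$ gaps proves the second claim. ■

**Proof of Lemma 4:** The locations of successive exploration bids are independent, and each equals $l$ with probability at least $q_l$. The expected number of exploration bids is thus at most $n\sum_lk_l/q_l$. Each has gap at most $K$.

Let $P(\gamma)$ be the vector of win probabilities at all exploration bids. We claim that $\|P(\gamma)-P(\gamma')\|\ge\|\gamma-\gamma'\|/K$ on $\Gamma^0$. Otherwise, take a convergent sequence of pairs along which the ratio tends to zero. Identifiability forces the two limits to coincide. A limit point of the normalized differences is then a unit vector in the kernel of the Jacobian of $P$. This contradicts the positive definiteness of the Fisher information $\sum\nabla p\nabla p^\top/(p(1-p))$.

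Generate the outcomes of each exploration bid in advance, and let $\bar P$ be the vector of frequencies over the first $n$ outcomes. Least squares gives $\|P(\hat\gamma)-P(\gamma^0)\|\le2\|\bar P-P(\gamma^0)\|$. Hoeffding's inequality then yields
$$\Pr(\|\theta\|>x)\le K\exp(-nx^2/K).$$
Hence $\mathbb E\|\theta\|^{2k}\le Kn^{-k}$ for $k=1,2$. For large $C_0$, we also have $\Pr(\|\theta\|>r)\le K\exp(-4\lambda)$. Cauchy–Schwarz completes the proof. ■

**Proof of Lemma 5:** The ratio $\rho_i(g)=\Lambda_i(g)/\Lambda_i(\gamma^0)$ is a nonnegative martingale starting at one. For $p,p'\in(0,1)$,
$$\sqrt{pp'}+\sqrt{(1-p)(1-p')}\le\sqrt{1-(p-p')^2}\le\exp\big(-(p-p')^2/2\big).$$
Thus $\rho_i(g)^{1/2}\exp\big(\frac12\sum\Delta_t(g)^2\big)$, with the sum over episodes $1,\dots,i$, is a nonnegative supermartingale starting at one.

Apply Ville's maximal inequality and a union bound. Except with probability $2|\mathcal G|\exp(-\beta)=1/N$, both processes stay below $\exp(\beta)$ for every $g\in\mathcal G$. The first bound shows that $\gamma^0$ is never removed. Every $g\in\mathcal C_{i+1}$ then has $\rho_i(g)\ge\exp(-\beta)$, and the second bound gives $\sum\Delta_t(g)^2\le3\beta$. ■

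**Proof of Lemma 6:** Lemma 2(ii) and a Taylor expansion at $\hat\gamma$ give
$$\ell_i(g)=v_i(g)-v_i(\hat\gamma)+(g-\gamma^0)^\top\mathbb E^g_{\gamma^0}\Xi+\mathcal O(Tr^2).$$
Since $Tr\le1$, on every path we have
$$\frac{d\mathbb P^g_{\gamma^0}}{d\mathbb P^g_{\hat\gamma}}=\prod_t\left(1+\frac{(p_t(\gamma^0)-p_t(\hat\gamma))(d_t-p_t(\hat\gamma))}{p_t(\hat\gamma)(1-p_t(\hat\gamma))}\right)=1+\Psi^\top\theta+\mathcal O(T^2r^2).$$
Also $\|\Xi\|\le KT$ and $\|g-\gamma^0\|\le2r$. Therefore $\ell_i(g)=Q_{i,g}(\theta)+\mathcal O(Tr^2+T^3r^3)$. The condition $T^2r\le1$ gives $T^3r^3\le Tr^2$. ■

## Appendix B: Proof of Theorem 4

On $B$, we have $|\psi|\le3/8$, $|\psi'|\le5/4$, and $\psi''=2$. Hence $p\in(0.24,0.76)$, $\partial_bp>0.48$, and $p\,\partial_b^2p<(\partial_bp)^2$. This verifies Assumption 1. The exploration bid $3/2$ verifies Assumption 2.

For $\alpha\in[1/2,4]$, let $F(b)=p(\gamma,b)(\alpha-b)$, with maximum $h_\gamma(\alpha)$ and maximizer $b^*$. Differentiation gives
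$$|F'(b)-(\alpha/2-b)|\le5|\gamma|,\qquad-1.1\le F''\le-0.9.$$
Thus $b^*=3/2$ when $\alpha\ge13/4$. When $\alpha\in[5/4,11/4]$, the maximizer is interior and
$$|b^*-\alpha/2|\le5|\gamma|,\qquad h_\gamma(\alpha)\ge0.18,$$
$$0.45(b-b^*)^2\le h_\gamma(\alpha)-F(b)\le0.55(b-b^*)^2.\tag{13}$$

Let $\mathbb P$ and $\mathbb P'$ be the laws of the history up to a given time under $\gamma$ and $\gamma'$. Suppose that the plans revealed by then agree. The chain rule for the Kullback–Leibler divergence gives
$$\mathrm{KL}(\mathbb P,\mathbb P')\le K(\gamma-\gamma')^2\,\mathbb E_\gamma\sum_t\psi(b_t)^2.\tag{14}$$
We also use the following inequality (Tsybakov 2009, Theorem 2.2): for every event $E$,
$$\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12\exp(-\mathrm{KL}(\mathbb P,\mathbb P')).\tag{15}$$
Below, $R_\gamma$ denotes the regret on the instance with parameter $\gamma$.

### B.1 Proof of Part (i)

This is the argument of Broder and Rusmevichientong (2012) and FDJQ. Give each period its own one-unit campaign with penalty $2$, so that $\alpha=2$ throughout. Let $\epsilon=N^{-1/4}/100$.

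The optimal bid is $1$ when $\gamma=0$. When $\gamma=\epsilon$, we have $F'(1)=\epsilon/4$, so the optimal bid is at least $1+\epsilon/5$.

If $R_0\ge\sqrt N$, we are done. Otherwise, since $\psi(b)^2\le(b-1)^2$, (13) and (14) bound the divergence by $K$. In each period, apply (15) to the event that no bid below $1+\epsilon/10$ is placed. This event has gap at least $\epsilon^2/K$ under $\gamma=0$, and so does its complement under $\gamma=\epsilon$. Hence $R_0+R_\epsilon\ge N\epsilon^2/K\ge\sqrt N/K$. ■

### B.2 Proof of Part (ii)

Part (i) covers bounded $T$, so let $T$ be large. Choose a multiple $m$ of $8$ with $T/4\le m\le T/2$. Only the first season has campaigns. Both of them have deadline $2m$ and penalty $4$:

- A campaign with target $7m/8$ starts in period $1$.
- With probability $1/4$, a campaign with target $3m/8$ arrives in period $m+1$.

Let $\epsilon=m^{-1/3}/100$ and $\gamma\in\{0,\epsilon\}$. Put
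$$x_\gamma=m\,p(\gamma,3/2)-3m/8=3m(1+\gamma)/8.$$
In this proof, cost means payments plus penalties. This convention does not change the regret.

*A lower bound for any policy.* Let $X$ be the number of units outstanding after period $m$. Define
$$G_\gamma=\mathbb E_\gamma\sum_{t=1}^m\big[h_\gamma(2)-p(\gamma,b_t)(2-b_t)\big]\ge0,$$
where the product is zero in a period without a bid. Expected payments in the first $m$ periods equal
$$2(7m/8-\mathbb E_\gamma X)-mh_\gamma(2)+G_\gamma.$$

Suppose that $Y$ units are outstanding in period $m+1$. For any $\alpha\in[1/2,4]$, lowering the penalty to $\alpha$ shows that the remaining expected cost is at least $\alpha Y-mh_\gamma(\alpha)$.

If the second campaign does not arrive, take $\alpha=3/2$. If it arrives, take the better of $\alpha=13/4$ and $\alpha=15/4$. On this interval $h_\gamma$ is linear with slope $p(\gamma,3/2)$, so the bound becomes
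$$\tfrac72(X+3m/8)-mh_\gamma(7/2)+\tfrac14|X-x_\gamma|.$$
The terms linear in $X$ cancel, because $\frac34\cdot\frac32+\frac14\cdot\frac72=2$. The total expected cost is therefore at least $C_\gamma+G_\gamma+\frac1{16}\mathbb E_\gamma|X-x_\gamma|$, where
$$C_\gamma=m\Big[\tfrac74+\tfrac{21}{64}-h_\gamma(2)-\tfrac34h_\gamma(3/2)-\tfrac14h_\gamma(7/2)\Big].$$

*An upper bound for the clairvoyant.* We use fixed bids, in the manner of Gallego and van Ryzin (1994). Choose $b'$ and $b''$ with
$$mp(\gamma,b')=7m/8-x_\gamma,\qquad mp(\gamma,b'')=x_\gamma.$$
Then $b'=1+\mathcal O(\epsilon)$ and $b''=3/4+\mathcal O(\epsilon)$. Bid $b'$ in the first $m$ periods. Afterwards, bid $3/2$ if the second campaign arrives, and $b''$ otherwise. Pass when no unit is outstanding.

If the passes are ignored, (13) shows that the expected payments are at most $C_\gamma+Km\epsilon^2$. Passing only lowers them. Again ignoring passes, the expected number of wins equals the total target in each scenario, and the number of wins in each half has variance at most $m$. The actual shortfall is at most twice the sum of the two halves' absolute deviations from their means. Its expectation is thus at most $K\sqrt m$.

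Since $m\epsilon^2\le\sqrt m$, we conclude that
$$R_\gamma\ge G_\gamma+\tfrac1{16}\mathbb E_\gamma|X-x_\gamma|-K\sqrt m.\tag{16}$$

*Testing.* If $G_0\ge m^{2/3}$, then (16) proves the claim. Otherwise, (13) and (14) bound the divergence over the first $m$ periods by $K\epsilon^2G_0\le K$. Applying (15) to the event $\{X\ge(x_0+x_\epsilon)/2\}$ gives
$$\mathbb E_0|X-x_0|+\mathbb E_\epsilon|X-x_\epsilon|\ge(x_\epsilon-x_0)/K\ge m^{2/3}/K.$$
The claim again follows from (16). ■

### B.3 Proof of Part (iii)

Part (i) covers bounded $I$, so let $I$ be large. Form $S=\lfloor(\log_4I)/24\rfloor$ consecutive stages of $\lfloor I/S\rfloor$ seasons. Divide each season into $\lfloor T/2\rfloor$ two-period blocks, and leave all remaining periods without campaigns. Each stage has $m=\lfloor I/S\rfloor\lfloor T/2\rfloor$ blocks. For large $I$, we have $m\ge IT/(6S)$ and $4^S\le m^{1/12}$. It suffices to find an instance with regret at least $S\sqrt m/K$.

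*The instances.* For $k=1,\dots,S$ and $\sigma\in\{-1,1\}^S$, put
$$\epsilon_k=4^{-k}m^{-1/3},\qquad z_k=4^km^{-1/6},\qquad\gamma(\sigma)=\sum_{k=1}^S\sigma_k\epsilon_k,\qquad\bar\gamma_k=\sum_{j<k}\sigma_j\epsilon_j.$$
Then $z_k\le m^{-1/12}$, and both $|\gamma(\sigma)|$ and $|\bar\gamma_k|$ are at most $m^{-1/6}z_k$. Moreover,
$$\epsilon_kz_k=m^{-1/2},\qquad\sigma_k(\gamma(\sigma)-\bar\gamma_k)\ge2\epsilon_k/3.$$

Instance $\sigma$ has parameter $\gamma=\gamma(\sigma)$. Every block of stage $k$ has two one-unit campaigns:

- The *long* unit is active in both periods and has penalty $e_k=2+2z_k$.
- The *short* unit is active only in the first period and has penalty $e_k-h_{\bar\gamma_k}(e_k)$.

The plans through stage $k$ depend only on $\sigma_1,\dots,\sigma_{k-1}$.

*The cost of a wrong allocation.* In the first period of a block, the short unit has marginal value $e_k-h_{\bar\gamma_k}(e_k)$, and the long unit has marginal value $e_k-h_\gamma(e_k)$. Both equal $3/2+\mathcal O(z_k)$. In the second period, the long unit has marginal value $e_k$. All optimal bids are therefore interior.

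By the envelope theorem, the derivative of $h_y(e_k)$ in $y$ is $\psi(b^*)(e_k-b^*)$. For $y$ between $\bar\gamma_k$ and $\gamma$, and for large $I$, we have $b^*\ge1+z_k/2$. The derivative is then at least $z_k/16$, so
$$\sigma_k\big(h_\gamma(e_k)-h_{\bar\gamma_k}(e_k)\big)\ge\frac1{24\sqrt m}.$$
Thus the short unit is the correct choice when $\sigma_k=1$, and the long unit is correct when $\sigma_k=-1$. In the first period, passing or bidding for the wrong unit has gap at least $1/(K\sqrt m)$.

*The available information.* In stage $j$, the optimal bid for either unit is within $Kz_j$ of a root of $\psi$. Applying (13) with the chosen unit's marginal value shows that every bid in that stage satisfies
$$\psi(b_t)^2\le K(\text{gap in period }t+z_j^2).$$
Let $\sigma$ and $\sigma'$ differ only in coordinate $k$. By (14), the divergence between their histories through stage $k$ is at most
$$K\epsilon_k^2\Big(R_{\gamma(\sigma)}+m\sum_{j\le k}z_j^2\Big)\le K\big(m^{-2/3}R_{\gamma(\sigma)}+1\big).$$

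If some $R_{\gamma(\sigma)}\ge m^{2/3}$, we are done, because $m^{2/3}\ge S\sqrt m$. Otherwise all these divergences are at most $K$. For each block of stage $k$, apply (15) to the event that the policy bids for the short unit. The expected gaps in that block under $\sigma$ and $\sigma'$ then sum to at least $1/(K\sqrt m)$.

Averaging over $\sigma$ and summing over all $Sm$ blocks gives
$$2^{-S}\sum_\sigma R_{\gamma(\sigma)}\ge\frac{S\sqrt m}K\ge\frac{\sqrt{IT\log2I}}K.\qquad■$$
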